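\documentclass{article}

\RequirePackage{amsthm,amsmath,amssymb,bm,enumitem}
\RequirePackage[numbers]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ent}{\mathsf{H}}

\newenvironment{hypothesis}[1]
{\begin{enumerate}[label={\sf(\textbf{#1})},leftmargin=*]\item\sffamily}
{\end{enumerate}}

\begin{document}

\title{Time series prediction in polynomial time: the optimal oracle bound is logarithmic}
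\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From $T$ observations of a Causal Bernoulli Shift, aggregation forecasts as well as the best
of a parametric set of Lipschitz predictors, up to a remainder $T^{-1/2+o(1)}$. We determine
what is left of this guarantee when the forecast must be computed in polynomial time. If the
coefficients of the shift decrease geometrically, the remainder $(\log T)^{-1/2+o(1)}$ is
attained in almost linear time, against all predictors with a polylogarithmic Lipschitz
constant. If learning parity with noise is as hard as conjectured, no polynomial time method
improves the exponent $1/2$. The lower bound holds for nonlinear moving averages of order one,
$X_t=H(\xi_t,\xi_{t-1})$, whose past and future are independent as soon as one observation
separates them. For uniform innovations and an unknown $H$ of class $C^p$, aggregation has the
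rate $T^{-p/(2p+2)}$, while polynomial time methods have a logarithmic rate for every $p$.
\end{abstract}

\section{Introduction}

We wish to forecast a stationary time series, and to know how much computation a given
accuracy requires.

Aggregation with exponential weights \cite{Catoni} answers the statistical side of this
question. For Causal Bernoulli Shifts (CBS), the risk of the Gibbs predictor exceeds that of
the best member of a parametric set by $T^{-1/2}$, up to logarithms
\cite{AW,ALW,SP}. This is the rate for independent data, so weak dependence is almost free.

Sanchez-Perez \cite{SP} brought the numerical cost into this oracle inequality. He bounded the
number of Metropolis--Hastings iterations which preserve the remainder $\log^3T/T^{1/2}$. In
his autoregressive example the bound is exponential in $T$, and he called for better samplers.
Behind this lies a question which involves no particular sampler: under the same assumptions,
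what is the best oracle inequality that any method can deliver in polynomial time?

The closest results concern hidden Markov models. Noisy parities can be embedded in them
\cite{KMRRSS,MR}. Sharan, Kakade, Liang and Valiant \cite{SKLV} showed that a Markov
approximation of order $k$ predicts with an error $O(1/k)$ in divergence, hence $O(k^{-1/2})$
in total variation. They, and then Han, Jiang and Wu \cite{HJW}, proved computational lower
bounds which nearly match the first of these rates. Park and Tu \cite{PT} recently extended the
approximation bound to continuous states. Two things prevent these lower bounds from answering
our question. First, the hard models contain a long hidden counter which tells when the parity
is to be released, so their dependence grows with their difficulty. Second, for an error
$\epsilon$ in total variation, which is what a Lipschitz loss measures, they give a cost
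exponential in about $1/\epsilon$, whereas the Markov approximation has a cost exponential in
about $1/\epsilon^2$.

Our main contribution is a lower bound which removes both limitations. We embed learning parity
with noise (LPN) in a moving average $X_t=H(\xi_t,\xi_{t-1})$ with absolute Lipschitz
constants, in such a way that the excess risk for a secret of $n$ bits is $n^{-1/2+o(1)}$. We
also adapt the Markov approximation of \cite{SKLV,HJW} to CBS, which need be neither discrete
nor mixing. Under the usual conjecture on LPN the two bounds meet: the price of polynomial
time is that $T$ is replaced by $\log T$ in the oracle inequality. In particular, no sampler
makes the general theorem of \cite{SP} effective in polynomial time, and no mixing assumption
repairs this.

Section~\ref{sec:problem} sets out the model. Section~\ref{sec:upper} contains the oracle
inequalities, and Section~\ref{sec:cost} the lower bound and the main theorem. Smooth moving
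averages and other measures of error are treated in Section~\ref{sec:applications}. After a
short discussion in Section~\ref{sec:discussion}, the longer proofs are gathered in
Section~\ref{sec:proofs}.

We write $\|\cdot\|$ for the Euclidean norm, $\bm e_i$ for the canonical vectors,
$x_+=\max\{x,0\}$ and $X_{u:t}=(X_u,\ldots,X_t)$. The vector $[y]_M$ is obtained by clipping
each coordinate of $y$ to $[-M,M]$. The Kullback--Leibler divergence is $\K$, the Shannon
entropy is $\Ent$, and $P[\psi]$ is the integral of $\psi$ under $P$. The letter $C$ denotes
absolute constants, and $C_p$ constants depending on $p$ only.

\section{Problem statement and main assumptions}\label{sec:problem}

A small example shows that short dependence does not mean short memory for the forecaster. Let
$(\sigma_t)$ be independent fair signs and $G_t=\sigma_t\sigma_{t-1}$. The $G_t$ are again
independent fair signs, and yet
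\begin{equation}\label{eq:telescope}
\sigma_t=\sigma_u\,G_{u+1}\cdots G_t\qquad(u<t).
\end{equation}
An observer of $G$ can therefore carry any information on $\sigma_u$ arbitrarily far. The
phenomenon is familiar from Kaijser's example in filtering \cite{Kaijser} and from Kilian's
randomisation of group products \cite{Kilian}. It is the starting point of our lower bound.

We work in the framework of \cite{AW,SP}. The process takes values in $\R^r$, and the
innovations $(\xi_t)_{t\in\Z}$ are i.i.d.\ in a subset $\mathcal X'$ of a Euclidean space.

\begin{hypothesis}{M}
$X_t=H(\xi_t,\xi_{t-1},\ldots)$, where
$\|H(\bm u)-H(\bm v)\|\le\sum_{j\ge0}A_j\|u_j-v_j\|$ on $(\mathcal X')^{\N}$ and
$\tilde A_*=\sum_j jA_j<\infty$.
\end{hypothesis}
\begin{hypothesis}{I}
$\EE\|\xi_0\|\le\Phi$ and $\EE\,\rme^{\|X_0\|}\le\Phi$ for some $\Phi<\infty$.
\end{hypothesis}
By Jensen's inequality, (I) follows from the condition
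$\EE\exp(\|\xi_0\|\sum_jA_j)<\infty$ used in \cite{SP}.
\begin{hypothesis}{L}
$\ell(y,z)=g(y-z)$, where $g$ is convex, non-negative and $K$-Lipschitz, and $g(0)=0$.
\end{hypothesis}
Our lower bounds use $\ell_\infty(y,z)=\max_i|y_i-z_i|$. It satisfies (L) with $K=1$ and is the
absolute loss when $r=1$. A predictor of memory $d$ is a function $f:(\R^r)^d\to\R^r$. Its risk
is $R(f)=\EE\,\ell(f(Y_{-1},\ldots,Y_{-d}),Y_0)$, where $Y$ is an independent copy of $X$.
\begin{hypothesis}{P}
$\|f(\bm y)-f(\bm z)\|\le\sum_{j=1}^d b_j\|y_j-z_j\|$, where $b_j\ge0$ and $\sum_jb_j\le L$.
\end{hypothesis}
Let $\F(L)$ be the set of all predictors satisfying (P), and $\F_T(L)$ the subset of those with
$d\le T/2$. The parametric sets of \cite{SP} are contained in $\F_T(\log T-1)$.

\begin{definition}
A \emph{forecaster} is a randomised algorithm with two stages. The first reads $X_{1:T}$ and
determines a possibly randomised predictor $\hat f_T$. The second evaluates $\hat f_T$ on
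$Y_{-T:-1}$. The risk $R(\hat f_T)$ averages over $Y$ and the coins of the second stage. The
\emph{cost} is the largest total number of bit operations, real inputs being read digit by
digit. The forecaster \emph{attains the remainder} $\psi(T)$ on a class of processes, against
sets of predictors $\Theta_T$, if for all large $T$ and every process in the class,
\[
R(\hat f_T)\le\inf_{f\in\Theta_T}R(f)+\psi(T)
\]
with probability at least $1/2$.
\end{definition}

The forecaster may be tailored to the class and to $\Theta_T$, and $\hat f_T$ need not be a
mixture of elements of $\Theta_T$. The low confidence level only strengthens the lower bounds.

Finally, $\M_r$ is the class of moving averages $X_t=H(\xi_t,\xi_{t-1})$ with $X_t,\xi_t\in\R^r$,
$\|X_t\|\le4$ and $\|\xi_t\|\le10$, which satisfy (M) with $A_0=A_1=2$ and $A_j=0$ for $j\ge2$.
All their mixing coefficients vanish from lag $2$ on.

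\section{Prediction via aggregation and via quantisation}\label{sec:upper}

\subsection{Gibbs predictor}

For $f$ of memory $d$, let
$r_T(f)=(T-d)^{-1}\sum_{t=d+1}^T\ell(f(X_{t-1},\ldots,X_{t-d}),X_t)$. Given a finite set
$\Theta$ with the uniform prior and $\eta>0$, the Gibbs predictor is
$\hat f_{\eta,T}=\sum_{f\in\Theta}\hat\rho(f)f$, where
$\hat\rho(f)\propto\exp(-\eta r_T(f))$. We need only the following standard case of its oracle
inequality.

\begin{proposition}\label{prop:gibbs}
Let $\ell=\ell_\infty$, let $X_t=H(\xi_t,\xi_{t-1})$ with $\|X_t\|\le4$, and let
$\Theta\subset\F_T(L)$ be finite. With probability at least $1-\varepsilon$,
\[
R(\hat f_{\eta,T})\le\min_{\Theta}R
+C(1+L)\left(\frac{\log(2|\Theta|/\varepsilon)}{T}\right)^{1/2}+\frac{\log|\Theta|}{\eta}\;.
\]
\end{proposition}

\begin{proof}
Changing one of $\xi_0,\ldots,\xi_T$ changes at most two observations, hence changes $r_T(f)$ by
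at most $32(1+L)/T$. The bounded differences inequality \cite{McD} and a union bound control
$\max_\Theta|r_T-R|$ by the middle term. Moreover $R(\hat f_{\eta,T})\le\hat\rho[R]$ by
convexity. Finally $\hat\rho[r_T]\le\min_\Theta r_T+\eta^{-1}\log|\Theta|$, because $\hat\rho$
minimises $\rho[r_T]+\eta^{-1}\K(\rho,\text{prior})$.
\end{proof}

\subsection{An oracle inequality in almost linear time}

The next predictor ignores $\Theta$, and even $X_{1:T}$. It applies the averaged add-one rule
of \cite{HJW} to a randomly quantised version of $Y_{-T:-1}$.

Fix $h\in(0,1/3]$ and put $M=\log(1/h)$, $h_r=h/r^{1/2}$ and
$\Sigma=h_r\Z^r\cap[-2M,2M]^r$. Suppose that $|\Sigma|\le T^{1/2}$, and let $k\ge0$ be the
largest integer with $|\Sigma|^{k+1}\le T^{1/2}$.
\begin{enumerate}
\item Draw independent $V_t$, uniform on $[0,1)^r$, and set
$Z_t=h_r\lfloor[Y_t]_M/h_r+V_t\rfloor\in\Sigma$.
\item For $0\le j<T-k$ and $z\in\Sigma$, let $\mathsf N_j(z)$ count the times
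$-j\le t\le-1$ with $Z_{t-k:t-1}=Z_{-k:-1}$ and $Z_t=z$. Set
\[
\hat P_j(z)=\frac{\mathsf N_j(z)+1}{\sum_{z'}\mathsf N_j(z')+|\Sigma|}\;,\qquad
\hat P=\frac1{T-k}\sum_{j=0}^{T-k-1}\hat P_j\;.
\]
\item Return a point $\check f_{h,T}$ which minimises $y\mapsto\hat P[\ell(y,\cdot)]$ to
within $Kh$.
\end{enumerate}
One backward pass computes $\hat P$ with $O(T(k+|\Sigma|))$ arithmetic operations. For
$\ell_\infty$, the last step is a search through $\Sigma$.

\begin{theorem}\label{th:upper}
Assume (M), (I) and (L). Set $\tau_t=\sum_{j\ge t}A_j$, $\Lambda=\log(rh^{-1}\log T)$ and
\[
q(h)=1+\sum_{t\ge1}\min\left\{1,\frac{2\Phi r\tau_t}{h}\right\}
\le1+\frac{2\Phi r\tilde A_*}{h}\;.
\]
Then, for every $L\ge0$,
\[
R(\check f_{h,T})\le\inf_{f\in\F(L)}R(f)
+CK\left(\Phi(1+L)h+r^{3/2}\Lambda^2\left(\frac{q(h)}{\log T}\right)^{1/2}\right).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-upper}. For any CBS and fixed $L$, the choice
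$h=(\log T)^{-1/3}$ gives a remainder $(\log T)^{-1/3+o(1)}$. If the $A_j$ decrease
geometrically, as for stable autoregressions and for $\M_r$, then $q(h)=O(\log(1/h))$. When $r$
is fixed and $L$ is at most a power of $\log T$, the choice $h=1/((1+L)\log T)$ then gives the
remainder
\begin{equation}\label{eq:rate}
O\left(\frac{(\log\log T)^{5/2}}{(\log T)^{1/2}}\right).
\end{equation}

\section{Numerical cost of the oracle inequality}\label{sec:cost}

\subsection{Learning parity with noise}

An LPN sample with secret $s\in\FF_2^n$ is a pair $(u,z)$, where $u$ is uniform on $\FF_2^n$ and
$z$ is a sign with $\EE[z\,|\,u]=\frac12(-1)^{\langle s,u\rangle}$. An algorithm \emph{solves LPN
in dimension $n$} if, for every $s$, it finds $s$ with probability at least $2/3$ from
independent samples supplied on request.

\begin{hypothesis}{H$_\beta$}
No randomised algorithm solves LPN in dimension $n$, for all large $n$, with at most
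$2^{n^\beta}$ operations.
\end{hypothesis}

We say that (H) holds if (H$_\beta$) holds for all $\beta<1$. The algorithm of Blum, Kalai and
Wasserman \cite{BKW} takes $2^{O(n/\log n)}$ operations. Assumption (H) is weaker than the
conjecture that this order is optimal, which is used in \cite{HJW}.

\subsection{Lower bounds for the computation}

Fix $r\ge1$. For integers $n\ge3$ and $L\ge1$, put
\begin{equation}\label{eq:parameters}
m=\lceil n\log n\rceil,\quad Q=4m,\quad
\alpha=\min\left\{1,\frac{L}{8r^2Q^{1+12/r}}\right\},\quad
\Delta=\frac{\alpha^2}{2^{24}m^{1/2}}\;.
\end{equation}
The following reduction uses no unproved hypothesis.

\begin{theorem}\label{th:reduction}
There are explicit processes $X^s\in\M_r$ and predictors $f_s\in\F(L)$ of memory $Q$, indexed by
$s\in\FF_2^n$, with the following properties. Given $s$, the predictor $f_s$ is computable in
polynomial time. Suppose that a forecaster with $T$ observations and cost $N\ge T$ satisfies,
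for $\ell=\ell_\infty$ and every $s$,
\begin{equation}\label{eq:guarantee}
\PP\left(R(\hat f_T)\le R(f_s)+\Delta\right)\ge1/2\qquad\text{when }X=X^s.
\end{equation}
Then an explicit algorithm, which calls this forecaster, solves LPN in dimension $n$ with
$(Nn)^{O(1)}$ operations.
\end{theorem}

The construction is in Section~\ref{sec:proof-reduction}. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\ell=\ell_\infty$, let $r,\lambda\ge1$ be integers and let $L_T=\log^\lambda T-1$.
\begin{enumerate}[label=(\roman*)]
\item The remainder \eqref{eq:rate} is attained against $\F(L_T)$ at cost $T\log^{O(1)}T$. This
holds on $\M_r$, and on any class of CBS with a common $\Phi$ and a common geometric bound on
the $A_j$.
\item Under (H), no forecaster of polynomial cost attains the remainder $(\log T)^{-a}$ on
$\M_r$ against $\F_T(L_T)$ if
\[
a>\frac12+2\left(1+\frac{12}{r}-\lambda\right)_+ .
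\]
\item Let $\Theta_T=\{f_s:s\in\FF_2^n\}$, with $n=\lfloor\log^2T\rfloor$ and
$L=\lfloor\log T-1\rfloor$. On $\M_r$ and against $\Theta_T$, the Gibbs predictor attains the
remainder $O(\log^3T/T^{1/2})$ at cost $\exp(O(\log^2T))$. Under (H), no forecaster of cost
$\exp(\log^cT)$ with $c<2$ attains a remainder $T^{-a}$ with $a>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{th:upper}, since $|\Sigma|=\log^{O(1)}T$.

For (ii), choose a rational $\beta\in(1/2,1)$ such that
$a\beta>a':=\frac12+2(1+12/r-\lambda\beta)_+$. Given $n$, take
$T=\lceil\exp(n^\beta)\rceil$ and $L=\lfloor L_T\rfloor$. Then $\Delta=n^{-a'+o(1)}$. For large
$n$ we thus have $\Delta\ge(\log T)^{-a}$ and $Q\le T/2$, so the supposed forecaster satisfies
\eqref{eq:guarantee}. Theorem~\ref{th:reduction} solves LPN with $\exp(O(n^\beta))$ operations,
which contradicts (H).

For (iii), apply Proposition~\ref{prop:gibbs} with $\eta=T^{1/2}/(4\log T)$, and compute the
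$2^n$ weights one by one. Conversely, given a large $n$, take $T=\lceil\exp(n^{1/2})\rceil$, so
that $\lfloor\log^2T\rfloor=n$ and $\Delta\ge n^{-O(1)}\ge T^{-a}$. We may suppose $c\ge1$.
Theorem~\ref{th:reduction} then solves LPN with $\exp(O(n^{c/2}))$ operations.
\end{proof}

With the constraint $L_T=\log T-1$ of \cite{SP}, every exponent $a<1/2$ is therefore attained
in every dimension, while an exponent $a>1/2$ fails in every dimension $r>24/(a-1/2)$. For real
valued series, the optimal exponent is $1/2$ as soon as $\lambda\ge13$.

For $\lambda=1$ the proof uses only sets $\{f_s\}$ to which the oracle inequality of \cite{SP}
applies, with constants independent of $s$ and $T$. Indeed, view $s$ as a point of
$\{0,1\}^n\subset\R^n$, where $n\le\log^2T$. Assumptions (P-1) and (P-2) there amount to our
(P). Assumption (P-3) holds because $\|f_s\|\le1$, so that $\|f_s-f_{s'}\|\le2\|s-s'\|$.
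Assumption (P-4) holds with $\gamma=2$, because each point has prior mass
$2^{-n}\ge T^{-\sqrt n}$. By (iii), under (H), no Markov chain with steps of polynomial cost
preserves that inequality with polynomially many iterations.

\section{Applications to the moving average process}\label{sec:applications}

\subsection{Smooth moving averages}

The gap needs neither a specially chosen set of predictors nor discrete innovations. For an
integer $p\ge1$, let $\mathcal S_p$ be the class of real processes $X_t=H(\xi_t,\xi_{t-1})$,
where the $\xi_t$ are uniform on $[0,1]$ and $H\in C^p([0,1]^2)$ has all its partial
derivatives of orders $0,\ldots,p$ bounded by $1$.

\begin{theorem}\label{th:smooth}
Consider the absolute loss, the class $\mathcal S_p$ and the predictors $\F_T(1)$.
\begin{enumerate}[label=(\roman*)]
\item For each $T$ there is a finite set $\Theta$, the same for all processes of
$\mathcal S_p$, such that for $\eta=T$, with probability at least $1-\varepsilon$,
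\[
R(\hat f_{\eta,T})\le\inf_{\F_T(1)}R+C_pT^{-p/(2p+2)}
+C\left(\frac{\log(2/\varepsilon)}{T}\right)^{1/2}.
\]
\item If (H$_\beta$) holds for one $\beta>0$, there is $a=a(p,\beta)<\infty$ such that no
forecaster of polynomial cost attains the remainder $(\log T)^{-a}$.
\item If LPN has no polynomial time algorithm, no forecaster of polynomial cost attains a
remainder $T^{-a}$ with $a>0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof-smooth}. The rate in (i) is the classical one for
estimating a $C^p$ function of two observed variables. Here the variables are hidden. The same
rate is still available for forecasting, but not in polynomial time.

\subsection{Other measures of error}

Curvature of the loss changes the exponent but not the phenomenon.

\begin{proposition}\label{prop:quadratic}
Consider the loss $(y-z)^2$, the class $\M_1$ and the predictors $\F_T(\log^{14}T)$. The
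remainder $O((\log\log T)^4/\log T)$ is attained at cost $T\log^{O(1)}T$. Under (H), no
forecaster of polynomial cost attains $(\log T)^{-a}$ with $a>1$.
\end{proposition}

The proof is in Section~\ref{sec:proof-quadratic}. We also obtain the exponent of the cost of
predicting hidden Markov models in total variation. Take $r=1$ and $L=8Q^{13}$, so that
$\alpha=1$. The process $X^s$ is a function of the chain $(\xi_t,\xi_{t-1})$, which has at most
$Q^{12}$ states and is exactly stationary after two steps. Suppose that an algorithm estimates
the law of the next observation given the past with mean total variation error $\epsilon$. The
median of its estimate, clipped to $[-4,4]$, has excess risk at most $C\epsilon$ over any
predictor. Theorem~\ref{th:reduction} applies with $\epsilon=\Delta/C=n^{-1/2+o(1)}$. Under (H),
a cost $\exp(\epsilon^{-c})$ is thus impossible for every $c<2$, already for models with
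$\epsilon^{-O(1)}$ states and symbols. For such models the cost $\exp(\epsilon^{-2-o(1)})$
suffices, by \cite[Theorem~2]{HJW} and Pinsker's inequality.

\section{Discussion}\label{sec:discussion}

The hypotheses of the oracle inequalities for CBS control how the innovations act on the
observations. They say nothing on how the innovations are recovered from the observations, and
this is where the numerical cost arises. A polynomial time guarantee with a polynomial rate
needs a hypothesis of another kind, for instance stable invertibility of the shift, or convexity
in the parameter. Our lower bounds do not apply to the linear autoregression studied numerically
in \cite{SP}.

The lower bounds are conditional on the hardness of LPN, and they are of minimax type: the hard
process varies with $T$ inside a fixed class. We have not determined the exact exponent on
$\mathcal S_p$, on $\M_r$ when $\lambda<1+12/r$, or when the $A_j$ decrease only polynomially.

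\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:proof-upper}

Define $Z_t$ for all $t\in\Z$. This is a stationary process with values in $\Sigma$. Let
$\Ent_j=\Ent(Z_0\,|\,Z_{-j:-1})$, which decreases to a limit $\Ent_\infty$. As in
\cite{SKLV,HJW}, we bound $\Ent_k-\Ent_\infty$ by the mutual information between past and
future. We then control this information by coupling.

\begin{lemma}\label{lem:information}
We have $(k+1)(\Ent_k-\Ent_\infty)\le q(h)\log(\rme(k+1)|\Sigma|)$.
\end{lemma}

\begin{proof}
By monotonicity and the chain rule,
\[
(k+1)(\Ent_k-\Ent_\infty)\le\sum_{j=0}^k(\Ent_j-\Ent_\infty)
=I\left(Z_{1:k+1};(Z_t)_{t\le0}\right).
\]
For $t\ge1$, define $Y'_t$ and $Z'_t$ by replacing $(\xi_u)_{u\le0}$ with an independent copy
and keeping $V_t$. Since $Z'_{1:k+1}$ is independent of $(Z_t)_{t\le0}$, the last information is
at most
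\[
I\left(Z_{1:k+1};(Z_t)_{t\le0}\,\middle|\,Z'_{1:k+1}\right)
\le\sum_{t=1}^{k+1}\Ent(Z_t\,|\,Z'_t)\;.
\]
We have $\EE\|Y_t-Y'_t\|\le2\Phi\tau_t$. Also
$\PP(\lfloor x+V\rfloor\ne\lfloor x'+V\rfloor)\le|x-x'|$ for $V$ uniform on $[0,1)$. Summing
over the coordinates gives $p_t:=\PP(Z_t\ne Z'_t)\le\min\{1,2\Phi r\tau_t/h\}$. By Fano's
inequality,
\[
\Ent(Z_t\,|\,Z'_t)\le p_t\log\frac{\rme|\Sigma|}{p_t}
\le p_t\log(\rme(k+1)|\Sigma|)+\frac1{k+1}\;.
\]
It remains to sum over $t$.
\end{proof}

\begin{lemma}\label{lem:divergence}
Let $d\ge T$ and let $P_d$ be the law of $Z_0$ given $Z_{-d:-1}$. Then
$\EE\,\K(P_d,\hat P)\le Cq(h)r^2\Lambda^2/\log T$.
\end{lemma}

\begin{proof}
The add-one rule assigns to a word of length $l$, with letter counts $(l_z)$, the probability
\[
\binom{l+|\Sigma|-1}{l}^{-1}\frac{\prod_zl_z!}{l!}\ge(l+1)^{-|\Sigma|}\prod_zP(z)^{l_z}
\]
for every distribution $P$ on $\Sigma$. Apply this within each of the $|\Sigma|^k$ contexts,
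along $T-k$ consecutive transitions of $Z$, taking for $P$ the true law given the context. By
stationarity, the expected logarithmic loss at transition $j+1$ is $\EE[-\log\hat P_j(Z_0)]$.
Jensen's inequality gives
\[
\EE[-\log\hat P(Z_0)]\le\Ent_k+\frac{|\Sigma|^{k+1}\log(T+1)}{T-k}
\le\Ent_k+\frac{C}{\log T}\;.
\]
Now $\EE\,\K(P_d,\hat P)=\EE[-\log\hat P(Z_0)]-\Ent_d$ and $\Ent_d\ge\Ent_\infty$. We conclude
by Lemma~\ref{lem:information}, using $\log|\Sigma|\le Cr\Lambda$ and
$\log T/(4\log|\Sigma|)\le k+1\le\log T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $f\in\F(L)$. Adding dummy variables, we may assume that its memory is $d\ge T$. The random
function
\[
\psi(z)=\ell(\check f_{h,T},z)-\ell(f(Z_{-1},\ldots,Z_{-d}),z)
\]
is determined by $Z_{-d:-1}$. It satisfies $\hat P[\psi]\le Kh$, and
$|\psi(z)-\psi(0)|\le4KMr^{1/2}$ on $\Sigma$. By Pinsker's and Jensen's inequalities,
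\[
\EE\,\psi(Z_0)=\EE\,P_d[\psi]\le Kh+4KMr^{1/2}\left(2\,\EE\,\K(P_d,\hat P)\right)^{1/2}.
\]
Next, $\|Y_t-[Y_t]_M\|\le(\|Y_t\|-M)_+\le h\,\rme^{\|Y_t\|}$, so that
\begin{equation}\label{eq:quantisation}
\EE\|Y_t-Z_t\|\le(1+\Phi)h\;.
\end{equation}
By (L) and (P), $R(\check f_{h,T})-R(f)\le\EE\,\psi(Z_0)+K(2+L)(1+\Phi)h$.
Lemma~\ref{lem:divergence} ends the proof, since $\Phi\ge1$ and $M\le\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:reduction}}\label{sec:proof-reduction}

We first describe the idea. Visible random resets cut time into segments of mean length $m$.
Along a segment, a relation like \eqref{eq:telescope} accumulates a secret parity in a hidden
phase $a_t$, which is read at the next reset. A short segment would expose a parity of few
bits, and hence the secret. A counter would prevent this, but a moving average cannot hold one.
Instead we give the phase a velocity $c_t$. A reset discloses both, up to an error which makes
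the reading exactly unbiased for $m$ steps and cancels after $2m$ steps.

This yields one hard bit per segment, worth an excess risk of order $1/m$. To reach $m^{-1/2}$,
we let the bit bias every observation of the next segment by a small multiple of $m^{-1/2}$.
Weak biases play a similar role in the lower bound of \cite{SKLV} on window lengths.

\paragraph{The process.}
Let $\omega=\exp(2\pi\mathrm i/Q)$, $\Z_Q=\Z/Q\Z$ and $\nu=2^{-14}\alpha m^{-1/2}$, so that
\begin{equation}\label{eq:delta}
\Delta=\alpha\nu/1024=16\,\nu^2m^{1/2}.
\end{equation}
The innovation $\xi_t=(\rho_t,U_t,a_t,c_t,\sigma_t,\zeta_t,\gamma_t,w_t)$ has the following
independent components.
\begin{itemize}
\item $\rho_t$ is Bernoulli with mean $1/m$. We call $t$ a \emph{reset} if $\rho_t=1$.
\item $U_t\in\FF_2^n$ is a fair bit times $\bm e_i$, with $i$ uniform on $\{1,\ldots,n\}$.
\item $a_t$ and $c_t$ are uniform on $\Z_Q$.
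\item $\sigma_t$ is a fair sign, and $\zeta_t$ is a sign with mean $\nu$.
\item $\gamma_t\in\Z_Q$ has the Fej\'er distribution
$\PP(\gamma_t=x)=(Qm)^{-1}|\sum_{j=0}^{m-1}\omega^{jx}|^2$.
\item $w_t$ is uniform on $[0,1]$.
\end{itemize}
Let $B_t=1$ if $w_t\le\frac12+\frac14\cos(2\pi a_{t-1}/Q)$, and $B_t=-1$ otherwise. Only the
position of $w_t$ among these $Q/2+1$ thresholds matters, and we retain only this position. As
$n+1\le m$, the innovation then takes at most $Q^6$ values. Expanding the square in the law of
$\gamma_t$ gives, for every integer $k$,
\begin{equation}\label{eq:kappa}
\kappa(k):=\EE\,\omega^{(k-2m)\gamma_t}
=\left(1-\frac{\operatorname{dist}(k-2m,Q\Z)}{m}\right)_+ .
\end{equation}
In particular $\kappa(k)=0$ for $0\le k\le m$, and $\sum_{k=0}^{3m-1}\kappa(k)=m$.

Identifying $\langle s,U_t\rangle$ with $0$ or $1$, define
$(D_t,E_t,G_t)\in\Z_Q^2\times\{\pm1\}$ by
\[
(D_t,E_t,G_t)=
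\begin{cases}
\left(a_t-a_{t-1}-c_{t-1}-2m\langle s,U_t\rangle,\ c_t-c_{t-1},\ \sigma_t\sigma_{t-1}\right)
&\text{if }\rho_t=0,\\
\left(a_t+2m\gamma_t,\ c_t-\gamma_t,\ \sigma_tB_t\right)&\text{if }\rho_t=1.
\end{cases}
\]
The observation at time $t$ will encode
\[
O_t=(\rho_t,U_t,D_t,E_t,G_t)\qquad\text{and}\qquad S_t=\sigma_{t-1}\zeta_t\;.
\]
Let $l=\lceil Q^{6/r}\rceil$ and $\delta=1/(rl)$. The grid $\delta\{0,\ldots,l-1\}^r$ lies in
the unit ball and has at least $Q^6$ points. Let $\iota$ denote fixed explicit injections into
this grid, of the values of $O_t$ and of those of $\xi_t$. Set
\begin{equation}\label{eq:process}
X^s_t=S_t\left(3\bm e_1+\delta\,\iota(O_t)\right).
\end{equation}
Knowing $X^s_t$ is equivalent to knowing $(S_t,O_t)$, and distinct values of $X^s_t$ are at
distance at least $\delta^2$.

\begin{lemma}\label{lem:class}
The process $X^s$ belongs to $\M_r$.
\end{lemma}

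\begin{proof}
It is a function of $(\xi_t,\xi_{t-1})$, bounded by $4$. Represent $\xi_t$ by the vector
$(6\sigma_t+3\zeta_t)\bm e_1+\iota(\xi_t)$, of norm at most $10$. Change one of the two
innovations. If its pair $(\sigma,\zeta)$ changes, the vector moves by at least $4$ and $X^s_t$
by at most $8$. Otherwise $S_t$ is unchanged, the vector moves by at least $\delta$ and $X^s_t$
by at most $2\delta$.
\end{proof}

To two consecutive resets $t_0<t_1$ we attach the observable quantities
\[
k=t_1-t_0-1,\qquad u=\sum_{t=t_0+1}^{t_1-1}U_t,\qquad
v=\sum_{t=t_0}^{t_1-1}\left(D_t+(t_1-1-t)E_t\right).
\]

\begin{lemma}[Law of the observations]\label{lem:law}
The $O_t$ are i.i.d., with independent components, and $(D_t,E_t,G_t)$ is uniform. Given
$O=(O_t)_{t\in\Z}$, the signs $B_{t_1}$ at the resets are independent, with
\begin{equation}\label{eq:mean}
\EE[B_{t_1}\,|\,O]=\tfrac12\,\kappa(k)\cos(2\pi v/Q)\,(-1)^{\langle s,u\rangle}.
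\end{equation}
The sequence $(\zeta_t)$ is independent of $O$ and of these signs. If $t_1$ is the last reset
strictly before $t$, then
\begin{equation}\label{eq:target}
S_t=\zeta_tB_{t_1}G_{t_1}\cdots G_{t-1}\;.
\end{equation}
\end{lemma}

\begin{proof}
Fix the innovations before $t$ and $(\rho_t,U_t,\zeta_t,\gamma_t,w_t)$. The map
$(a_t,c_t,\sigma_t)\mapsto(D_t,E_t,G_t)$ is then a bijection, so $(D_t,E_t,G_t)$ is
conditionally uniform. Hence the vectors $(O_t,\zeta_t,\gamma_t,w_t)$ are i.i.d.\ with
independent components.

For $t_0\le t<t_1$ we have $c_t=\gamma_{t_0}+E_{t_0}+\cdots+E_t$. Starting from
$a_{t_0}=D_{t_0}-2m\gamma_{t_0}$ and summing the $k$ increments of $a_t$, we obtain
\[
a_{t_1-1}=v+(k-2m)\gamma_{t_0}+2m\langle s,u\rangle\pmod Q\;.
\]
Thus $B_{t_1}$ is a function of $O$, $\gamma_{t_0}$ and $w_{t_1}$, which proves the statements
on independence. Its conditional mean is
$\frac12\operatorname{Re}\EE[\omega^{a_{t_1-1}}\,|\,O]$. This gives \eqref{eq:mean}, by
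\eqref{eq:kappa} and $\omega^{2m}=-1$. Finally $\sigma_{t_1}=B_{t_1}G_{t_1}$, and
\eqref{eq:target} follows as in \eqref{eq:telescope}.
\end{proof}

Define the \emph{null process} $X^{\varnothing}$ by Lemma~\ref{lem:law} and \eqref{eq:process},
with the right-hand side of \eqref{eq:mean} replaced by $0$. Its law does not involve $s$.

\begin{lemma}[Prediction with the secret]\label{lem:secret}
There is $f_s\in\F(L)$ of memory $Q$, computable in polynomial time from $s$, such that
$\|f_s\|\le\alpha$ and $f_s(X^s_{-1},\ldots,X^s_{-Q})=\alpha F\bm e_1$, where $|F|\le1$ and
$\EE[S_0F]\ge\nu/512$.
\end{lemma}

\begin{proof}
Let $t_0<t_1$ be the last two resets strictly before $0$. Put $F=0$ if $t_0<-Q$, and otherwise
\[
F=\operatorname{sign}(\cos(2\pi v/Q))\,(-1)^{\langle s,u\rangle}\,G_{t_1}\cdots G_{-1}\;.
\]
Given the resets, $v$ is uniform, since it contains the term $D_{t_0}$. Hence
$|\cos(2\pi v/Q)|\ge\cos^2(2\pi v/Q)$ has conditional mean at least $1/2$. By
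Lemma~\ref{lem:law},
\[
\EE[S_0F]\ge\frac\nu4\,\EE\left[\kappa(k)\mathbf 1_{\{t_0\ge-Q\}}\right].
\]
The variables $t_1$ and $k$ are independent, with $\PP(t_1\ge-m)\ge1/2$ and
$\PP(k=j)=m^{-1}(1-1/m)^j\ge1/(64m)$ for $0\le j<3m$. If $t_1\ge-m$ and $k<3m$, then
$t_0\ge-Q$. Since $\sum_{j<3m}\kappa(j)=m$, the last expectation is at least $1/128$.

It remains to extend $F$. It is a function on the finite set $\mathcal W\subset(\R^r)^Q$ of
words whose letters have the form \eqref{eq:process}. For the norm
$|\bm y|=\sum_j\|y_j\|$, the open balls of radius $\delta^2/2$ centred on $\mathcal W$ are
disjoint. On the ball centred at $\bm x$, put
\[
f_s(\bm y)=\alpha F(\bm x)\left(1-2\delta^{-2}|\bm y-\bm x|\right)\bm e_1\;,
\]
and put $f_s=0$ elsewhere. This function is continuous and satisfies (P) with
$b_j=2\alpha\delta^{-2}$. Since $\delta^{-2}\le4r^2Q^{12/r}$, we get $\sum_jb_j\le L$ from
\eqref{eq:parameters}. The relevant centre $\bm x$ is found by rounding each $y_j$.
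\end{proof}

\begin{lemma}[Prediction of the null process]\label{lem:null}
For the null process, let $\mathcal A$ be the $\sigma$-field generated by
$(X^{\varnothing}_t)_{t<0}$. Then
$\left(\EE[\EE(S_0\,|\,\mathcal A)^2]\right)^{1/2}\le2\nu^2m^{1/2}$.
\end{lemma}

\begin{proof}
Let $t_1$ be the last reset strictly before $0$, and $J=-1-t_1$. By \eqref{eq:target}, the past
bears on the fair sign $B_{t_1}$ only through the $J$ signs $B_{t_1}\zeta_t$, $t_1<t<0$. With
$W=\sum_{t_1<t<0}\zeta_t$, Bayes' formula gives
\[
|\EE(S_0\,|\,\mathcal A)|=\nu\,|\tanh(W\operatorname{artanh}\nu)|\le2^{1/2}\nu^2|W|\;.
\]
Finally $\EE W^2\le\EE J+\nu^2\EE J^2\le m+2\nu^2m^2\le2m$.
\end{proof}

Call \emph{null sample} a pair $(u,z)$ which is uniform on $\FF_2^n\times\{\pm1\}$.

\begin{lemma}[Simulation]\label{lem:simulation}
There is a procedure, which does not use $s$, that turns LPN samples with secret $s$ into a
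path $X^s_{1:T}$, and null samples into a path $X^{\varnothing}_{1:T}$. Its expected number of
elementary random draws and operations is $(Tn)^{O(1)}$.
\end{lemma}

\begin{proof}
Draw the $\rho_t$ backwards from $T$ until two resets have appeared at times $t\le0$. On this
interval, draw the $(D_t,E_t,G_t)$ and the $\zeta_t$. By Lemma~\ref{lem:law}, it suffices to
generate, independently for each pair of consecutive resets $t_0<t_1$, the vectors
$(U_t)_{t_0<t<t_1}$ together with $B_{t_1}$. The remaining $U_t$ are drawn directly.

If $k\le m$, then $\kappa(k)=0$. We draw the $U_t$ directly and take a fair sign for $B_{t_1}$.

If $k>m$, draw uniform indices $i_t\in\{1,\ldots,n\}$ for $t_0<t<t_1$, and let $\mathcal I$ be
the set of indices which do not occur. Request samples $(u,z)$ until $u$ vanishes on
$\mathcal I$. Draw bits $x_t$ uniformly subject to $\sum_tx_t\bm e_{i_t}=u$, and set
$U_t=x_t\bm e_{i_t}$. The accepted $u$ is uniform on the range of the linear map
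$(x_t)\mapsto\sum_tx_t\bm e_{i_t}$. Hence, given the indices, the $x_t$ are independent fair
bits, and the $U_t$ have the required law. Put $B_{t_1}=z\chi$, where $\chi$ is a fresh sign
with mean $\kappa(k)\cos(2\pi v/Q)$. The conditional mean of $B_{t_1}$ is \eqref{eq:mean} for
LPN samples, and $0$ for null samples. The expected number of requests for this segment is
\[
\EE\,2^{|\mathcal I|}=\sum_{\mathcal J\subseteq\{1,\ldots,n\}}
\left(1-\frac{|\mathcal J|}{n}\right)^k\le(1+\rme^{-k/n})^n\le\rme\;,
\]
because $k>n\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reduction}]
Let $Y$ be the test path, with signs $S_t$, and let $\mu=\EE|Y_{0,1}|$, where $Y_{0,1}$ is the
first coordinate of $Y_0$. For a given outcome of the first stage of the forecaster, let
$\hat y$ be the first coordinate of its forecast, clipped to $[-4,4]$, and put
$\Gamma=\EE[S_0\hat y]$.

Suppose that the process is $X^s$. The coordinate $Y_{0,1}$ has sign $S_0$ and modulus in
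$[3,4]$. The other coordinates have modulus at most $1$. The loss of the forecast is therefore
at least $|Y_{0,1}-\hat y|\ge|Y_{0,1}|-S_0\hat y$, while the loss of $f_s$ equals
$|Y_{0,1}|-\alpha S_0F$. By Lemma~\ref{lem:secret} and \eqref{eq:delta},
\[
R(\hat f_T)\ge\mu-\Gamma\;,\qquad R(f_s)\le\mu-2\Delta\;.
\]
So \eqref{eq:guarantee} implies that $\Gamma\ge\Delta$ with probability at least $1/2$.

Suppose now that the process is $X^{\varnothing}$. The test path is independent of the first
stage and of all coins. By Lemma~\ref{lem:null} and \eqref{eq:delta}, every outcome of the first
stage has $\Gamma\le8\nu^2m^{1/2}=\Delta/2$.

This gives a test between LPN samples and null samples. Run the first stage on
$\lceil\log_2(20n)\rceil$ independent paths produced by Lemma~\ref{lem:simulation}. For each
run, estimate $\Gamma$ from $C\Delta^{-2}\log n$ fresh paths of length $T+1$. By Hoeffding's
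inequality, with probability at least $1-1/(20n)$ all the errors are smaller than $\Delta/4$.
Answer ``LPN'' if some estimate exceeds $3\Delta/4$. In both cases the test errs with
probability at most $1/(10n)$.

We recover $s$ by the standard passage from decision to search (see \cite{BFKL,Regev}). Add a
fresh fair bit to the $i$-th coordinate of $u$ in every sample. If $s_i=0$ we still have LPN
samples with secret $s$, and if $s_i=1$ we have null samples. Applying the test for each $i$
finds $s$ with probability at least $9/10$.

As $\Delta^{-1}=n^{O(1)}$, the expected number of operations is $(Nn)^{O(1)}$. Stop the
algorithm after ten times this bound. Compute the probabilities of the elementary draws with
$O(\log(Nn))$ digits, so that the total rounding error is at most $1/10$ in total variation.
The probability of success remains at least $7/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:smooth}}\label{sec:proof-smooth}

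For (i), the admissible functions $H$ have an $h$-net in supremum norm of cardinality at most
$\exp(C_ph^{-2/p})$ \cite{KT}. For each element of the net, choose a predictor in $\F_T(1)$
whose risk for the corresponding process is within $h$ of the infimum. Let $\Theta$ be the set
of these predictors. If $\|H-H'\|_\infty\le h$, using the same innovations shows that the risks
of any $f\in\F(1)$ under $H$ and $H'$ differ by at most $2h$. Hence
$\min_\Theta R\le\inf_{\F_T(1)}R+5h$ on $\mathcal S_p$. Apply Proposition~\ref{prop:gibbs} with
$h=T^{-p/(2p+2)}$.

For (ii) and (iii), take $r=L=1$ in Section~\ref{sec:proof-reduction} and write
$X^s_t=H_s(\xi_t,\xi_{t-1})$. The nonzero probabilities of $\gamma_t$ are at least $2/Q^2$,
because $|\sum_{j<m}\omega^{jx}|^2=\sin^2(\pi x/4)/\sin^2(\pi x/Q)$ for $x\ne0$. Distinct
thresholds for $w_t$ differ by at least $\frac12\sin^2(\pi/Q)\ge2/Q^2$. It follows that each
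possible value of $\xi_t$ has probability at least $Q^{-8}$.

Split $[0,1]$ into intervals whose lengths are these probabilities. For $x\in[0,1]$, let
$\xi(x)$ be the label of its interval and $\upsilon(x)\in[0,1]$ its relative position there.
When $x$ is uniform, $\upsilon(x)$ is uniform and independent of $\xi(x)$. Let
$\vartheta=\Delta/96$. Choose a piecewise polynomial $\varphi:[0,1]\to[0,1]$ of class $C^p$,
vanishing near $0$ and $1$, equal to $1$ on $[\vartheta,1-\vartheta]$, and such that
$|\varphi^{(j)}|\le C_p\vartheta^{-j}$ for $j\le p$. Put
\[
\tilde H_s(x,x')=\theta\,\varphi(\upsilon(x))\,\varphi(\upsilon(x'))\,H_s(\xi(x),\xi(x'))\;,
\qquad\theta=(\vartheta Q^{-8})^p/C_p\;.
\]
If the last constant is large enough, $\tilde H_s$ defines a process
$\tilde X^s\in\mathcal S_p$. Moreover $\tilde X^s_t=\theta\varphi_t\varphi_{t-1}X^s_t$, where the
$\varphi_t$ are i.i.d., independent of $X^s$, with a law which does not involve $s$. In
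particular
\[
\EE|\tilde X^s_t/\theta-X^s_t|\le16\vartheta\;.
\]
The predictor $\bm y\mapsto\theta f_s(\bm y/\theta)$ belongs to $\F_T(1)$ when $Q\le T/2$. Its
risk for $\tilde X^s$ is at most $\theta(R(f_s)+32\vartheta)$.

Suppose that a forecaster of polynomial cost attains the remainder $\psi(T)$ on
$\mathcal S_p$. To forecast $X^s$, multiply both input paths by independently simulated factors
$\theta\varphi_t\varphi_{t-1}$, run this forecaster, and divide its answer by $\theta$. With
probability at least $1/2$, the resulting risk is at most
$R(f_s)+48\vartheta+\psi(T)/\theta$. So \eqref{eq:guarantee} holds if
$\psi(T)\le\theta\Delta/2$, and hence if $\psi(T)\le n^{-C_p}$ for a suitable $C_p$. LPN is then
solved with $(Tn)^{O(1)}$ operations. For (ii), decrease $\beta$ to a rational number and take
$T=\lceil\exp(n^{\beta/2})\rceil$ and $a=2C_p/\beta$. For (iii), take for $T$ a large enough
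power of $n$. \qed

\subsection{Proof of Proposition~\ref{prop:quadratic}}\label{sec:proof-quadratic}

Let $L=\log^{14}T$ and $h=1/((1+L)\log T)$, and forecast with the mean of $\hat P$. Clipping a
predictor to $[-4,4]$ preserves (P) and does not increase its risk, so we consider only clipped
predictors. By \eqref{eq:quantisation}, replacing $Y$ with $Z$ changes the risks by
$O(M(1+L)h)$. For the process $Z$, no predictor of memory $d$ is better than the mean of $P_d$.
Our excess risk over this mean is the expected squared difference of the two means. By
Pinsker's inequality it is at most $8M^2\,\EE\,\K(P_d,\hat P)$. Since $q(h)\le2$,
Lemma~\ref{lem:divergence} gives the upper bound.

For the lower bound, choose a rational $\beta<1$ with $a\beta>1$ and $14\beta>13$. Take
$T=\lceil\exp(n^\beta)\rceil$, $r=1$ and $L=8Q^{13}$. Then $\alpha=1$, and $L\le\log^{14}T$ for
large $n$. For both $X^s$ and $X^{\varnothing}$, the modulus $|X_0|$ is a function of $O_0$. It
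has the same known law in the two cases, with mean $\mu$, and it is independent of the pair
formed by $S_0$ and the past.

Put $\theta=\mu\nu/512\le1$. By Lemma~\ref{lem:secret}, the risk of $\theta f_s$ for $X^s$ is at
most $\EE X_0^2-\theta^2$. By Lemma~\ref{lem:null}, the risk of any predictor for
$X^{\varnothing}$ is at least
\[
\EE X_0^2-4\mu^2\nu^4m=\EE X_0^2-\theta^2/256\;.
\]
Since $\theta^2$ is of order $1/m$, we have $(\log T)^{-a}\le\theta^2/2$ for large $n$. A
forecaster with this remainder thus has risk at most $\EE X_0^2-\theta^2/2$ for $X^s$, with
probability at least $1/2$. In the proof of Theorem~\ref{th:reduction}, we now estimate the risk
of the clipped forecast to within $\theta^2/8$, in place of $\Gamma$, and compare it with
$\EE X_0^2-\theta^2/4$. If the forecaster has polynomial cost, this solves LPN with
$\exp(O(n^\beta))$ operations, which contradicts (H). \qed

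\end{document}
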